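# Narrowing Action Choices Achieves Near-Perfect Complementarity in Sequential Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments indicate that a human who must choose among actions shortlisted by an AI agent can outperform both the unaided human and the agent. How close can such a team come to an ideal decision maker, who knows everything either party knows and has none of the human's biases? We show that it can come very close. We consider a human who has private information about rewards, plans ahead, and misjudges trajectories in one of $N$ possible ways, each of size at most $B$. For arbitrary stochastic dynamics, we construct a single rule for narrowing actions that works for every such human. Under the standard logit model of private information, the total reward is within $O(\log(NB))$ of the ideal, whatever the horizon $T$ and the numbers of states and actions. Under bounded or Gaussian private shocks, it is within $O(\sqrt{T\log(NB)})$. Neither rate can be improved in general, even by systems that question or override the human. Finally, when the human underweights the rewards known to the AI agent, it suffices to threshold the agent's valuations, with a threshold that adapts to past decisions and is computable in polynomial time. A threshold that depends only on the current state can lose $\Omega(T)$.

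## 1 Introduction

A human and an AI agent often know different things about the same task, and a good decision support system should make use of both. One way to do so is to let the AI agent decide which options are available and let the human choose among them. This approach was developed for classification (Straitouri et al., 2023; Straitouri and Gomez-Rodriguez, 2024; De Toni et al., 2024). Its appeal is that it does not depend on the human trusting the machine to the right degree.

Straitouri et al. (2025) carried the approach over to sequential tasks. Their system offers the actions whose valuation is within $\varepsilon$ of the best one, up to noise, and tunes $\varepsilon$ with a bandit algorithm. In a wildfire mitigation game, the team beat the AI agent by about 2%. Their theory concerns the tuning of $\varepsilon$. They leave open what determines the degree of complementarity, and they suggest that a state-dependent $\varepsilon$ might increase it. We ask how much complementarity narrowing can deliver at best, and we measure it against an unbiased decision maker who holds all the information of both parties.

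**Our contributions.** We show that narrowing nearly attains this benchmark, and we determine the worst-case gap up to a constant factor.

- For any dynamics and any countable class of biases, one narrowing rule serves all the biases at once (Theorem 1). With $N$ biases of size $B$, the gap is $O(\log(NB))$ in the logit model and $O(\sqrt{T\log(NB)})$ for concentrated private information (Corollary 3). A bias may be any function of the observed trajectory.
- Both rates are minimax optimal among all systems that make no payments to the human (Theorem 5).
- If the human underweights what the AI agent knows, threshold action sets attain these rates, provided that $\varepsilon$ is carried through the episode as a budget (Theorem 6). Making $\varepsilon$ depend on the state is not enough (Proposition 7).

**Further related work.** Our results relate to the theory of human-AI collaboration, to delegation, and to transport inequalities.

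Within human-AI collaboration, Donahue et al. (2024) identify noise models in which shortlisting helps in a single decision, and Peng et al. (2024) prove an impossibility result for combining calibrated predictions. For sequential tasks, set-valued policies guarantee that the human loses little relative to the AI agent (Fard and Pineau, 2011; Tang et al., 2020), and Narayanan et al. (2026) study when to override a given human policy. These works do not show that the human's private information is put to full use.

Within delegation, a principal restricts the choices of a biased but informed agent (Holmström, 1984; Alonso and Matouschek, 2008). In a single decision, this generally wastes a constant share of the agent's information. Jackson and Sonnenschein (2007) show that quotas make the share vanish over many independent copies of a problem, and Ball and Kattwinkel (2023) give finite-sample bounds. Frankel (2014, 2016) observes that an agent acts in the principal's interest once the total contribution of their bias is fixed, and this observation is our starting point. Escobar and Toikka (2013) allow exogenous Markov types. The closest quantitative results are those of Balseiro et al. (2019) and Blanchard and Jaillet (2024), who treat repeated allocation among several agents. The latter obtain total losses of order $\sqrt T$ in general and logarithmic losses for smooth distributions. They assume known, identically distributed utilities, and leave history-dependent distributions open.

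These efficiency results rely on the same problem recurring. In a task such as fighting a wildfire, actions are irreversible, no state need recur, and action counts need not concentrate, so there is no quota to set. For a single human, we remove the need for recurrence, and we pay only logarithmically for not knowing the bias.

Among our tools, the logit model and its identities are due to Rust (1987) and Hotz and Miller (1993). The step-by-step coupling follows Marton (1986), and the budget is a promised value in the sense of Spear and Srivastava (1987). The distributions that Algorithm 1 removes are a version of Taylor's (2016) quantilizers that respects stochastic dynamics.

## 2 Sequential Decision Making with Action Sets and a Biased Human

We first describe the task, then the system and the human, and finally the models of private information for which we compute rates.

The task has $T$ steps, a finite state space $\mathcal S$ and a set $\mathcal A$ of $m$ actions. At step $t$, the system sees the *history* $h_t=(S_1,A_1,\dots,S_t)$. The human also sees a private signal $Y_t$, whose distribution may depend on $h_t$ and on earlier signals. Given $h_t$ and the action $A_t$, the next state is drawn as
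$$S_{t+1}\sim P(\cdot\mid h_t,A_t),\quad\text{independently of } Y_1,\dots,Y_t. \tag{1}$$
The initial state has distribution $P(\cdot)$. We assume nothing else about $P$. The *trajectory* is $\omega=(S_1,A_1,\dots,S_T,A_T)$, and the total reward $R(\omega,Y_1,\dots,Y_T)$ is integrable.

A human policy $\pi$ may use the history, the signals seen so far and private randomization. Let $V(\pi)$ be its expected reward and $p_\pi$ the distribution of $\omega$. The ideal decision maker follows an unconstrained optimal policy $\pi^*$, with ties broken in a fixed order. We write $V^*=V(\pi^*)$ and $p^*=p_{\pi^*}$, and we call $V^*-V(\pi)$ the *loss* of $\pi$.

The system commits to a *decision support policy*, which assigns a nonempty action set $\mathcal C(h_t)\subseteq\mathcal A$ to each history. A human policy *obeys* it if $A_t\in\mathcal C(h_t)$ almost surely for all $t$.

The human perceives the reward as $R+b(\omega)$. The *bias* $b$ is an arbitrary real function, and its size is $\operatorname{osc}(b)=\max b-\min b$. It may reflect a taste for certain actions, a wrong assessment of certain states, or neglect of a cost that the AI agent knows. The human does not defer to the system, and simply does what looks best within the action sets. Formally, a *$\zeta$-response* for $b$ is an obeying policy whose perceived value
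$$V(\pi)+\mathbb E_{p_\pi}[b]$$
is within $\zeta$ of the supremum over obeying policies. A *best response* has $\zeta=0$.

The system knows $P$, $p^*$ and a class $\mathcal B$ that contains $b$. It observes neither $b$, nor the signals, nor the realized rewards.

Our main theorem allows any private signals. To obtain explicit rates, we say that the signals are *shocks* if
$$Y_t=\xi_t\in\mathbb R^{\mathcal A},\qquad R=x(\omega)+\sum_{t=1}^T\xi_t(A_t),$$
where $x$ is a known function and the distribution of $\xi_t$ given the past depends only on $h_t$.

We call a random vector $X$ with distribution $F$ *$\lambda$-concentrated* if, for every distribution $F'$, it can be coupled with $X'\sim F'$ so that
$$\mathbb E\|X-X'\|_\infty\le\lambda\sqrt{2\,\mathrm{KL}(F'\|F)}.$$
By Pinsker's inequality, this holds if all coordinates lie in $[-\lambda,\lambda]$. It also holds for Gaussian vectors with variances at most $\lambda^2$ and arbitrary correlations. This follows from the inequality $W_2^2\le2\,\mathrm{KL}$ for the standard Gaussian measure (Talagrand, 1996).

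We consider three models.

- **Logit.** The signals are shocks. The coordinates of $\xi_t$ are independent centered Gumbel variables with scale $\lambda(h_t)\in(0,\lambda]$.
- **Concentrated.** The signals are shocks, and $\xi_t$ is $\lambda$-concentrated given $h_t$.
- **Persistent.** The initial state and the transitions are deterministic. The first signal reveals the rewards of all trajectories, and this vector is $\lambda\sqrt T$-concentrated.

In the logit model with constant scale, $p^*$ is generated by the maximum-entropy policy for the reward $x$ at temperature $\lambda$ (Ziebart et al., 2010). An AI agent that knows $\lambda$ can therefore compute it without a human in the loop.

## 3 A Peeling Algorithm to Construct Near-Optimal Action Sets

For a measure $p$ on trajectories, let $p(h)$ and $p(h,a)$ denote the masses of prefixes. Let $\mathcal P$ be the polytope of distributions that respect the dynamics:
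$$p(s_1)=P(s_1),\qquad p(h,a,s')=p(h,a)\,P(s'\mid h,a). \tag{2}$$
By Eq. 1, every $p_\pi$ lies in $\mathcal P$. Conversely, every $p\in\mathcal P$ is generated by a policy that ignores the signals. Define
$$\bar V(p)=\sup\{V(\pi):p_\pi=p\},\qquad \Delta(\kappa)=\sup\{V^*-\bar V(p):p\in\mathcal P,\ \mathrm{KL}(p\|p^*)\le\kappa\}.$$
Thus $\Delta(\kappa)$ bounds the reward that an informed decision maker gives up by changing their visible behavior by $\kappa$ nats.

Our goal is to choose action sets in which every bias can be almost fully indulged through a small change in behavior. A larger change then has little to offer the human. For a nonnegative measure $\nu\le p^*$ and a small mass $\eta_b$, we compare
$$\overline M_b(\nu)=\max\{\mathbb E_p[b]:p\in\mathcal P,\ \operatorname{supp}p\subseteq\operatorname{supp}\nu\}$$
with
$$\underline M_b(\nu)=\max\{\mathbb E_p[b]:p\in\mathcal P,\ \eta_b\,p\le\nu\}.$$
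The first is the most bias a human can collect within the support of $\nu$. The second can be collected while staying close to $p^*$. Whenever the two differ much, Algorithm 1 removes the mass responsible.

> **Algorithm 1: Peeling**
>
> **Input:** a tolerance $w>0$ and weights $\mu(b)>0$ with $\sum_{b\in\mathcal B}\mu(b)\le1$.
>
> 1. Set $\nu\leftarrow p^*$ and $\eta_b\leftarrow\mu(b)/(1+\operatorname{osc}(b)/w)$ for each $b\in\mathcal B$.
> 2. While some $b$ has $\overline M_b(\nu)>\underline M_b(\nu)+w$, take $p_b$ attaining $\underline M_b(\nu)$ and set $\nu\leftarrow\nu-\eta_b\,p_b$.
> 3. Return $\mathcal C(h)=\{a:\nu(h,a)>0\}$ if $\nu(h)>0$, and $\mathcal C(h)=\mathcal A$ otherwise.

A removal made for one bias may undo the work done for another. However, each bias triggers at most $\operatorname{osc}(b)/w$ removals, so the mass never runs out. This yields our main result. All proofs are in Appendix A.

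**Theorem 1.** *For any task and any countable class $\mathcal B$, Algorithm 1 terminates. Under the decision support policy it returns, for every $b\in\mathcal B$, every $\zeta$-response $\pi$ for $b$ satisfies*
$$V^*-V(\pi)\le\Delta(\kappa_b)+w+\zeta,\qquad\kappa_b=\log\frac{1+\operatorname{osc}(b)/w}{\mu(b)}.$$

It remains to bound $\Delta$, which involves neither the bias nor the action sets.

**Proposition 2.** *In the logit model, $\Delta(\kappa)\le\lambda\kappa$. In the concentrated and persistent models, $\Delta(\kappa)\le2\lambda\sqrt{2T\kappa}$.*

Taking uniform weights and $w=\lambda$ gives explicit rates.

**Corollary 3.** *Suppose $\mathcal B$ consists of $N$ biases of size at most $B$, and let $\kappa=\log N+\log(1+B/\lambda)$. Under one decision support policy, every $\zeta$-response for every $b\in\mathcal B$ has loss at most*

- *$\lambda(1+\kappa)+\zeta$ in the logit model;*
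- *$\lambda(1+2\sqrt{2T\kappa})+\zeta$ in the concentrated and persistent models.*

The human alone and the AI agent alone can each lose $\Omega(T)$. In such tasks, if $\lambda$ is fixed and $\kappa=o(T)$, narrowing recovers all but a vanishing fraction of the achievable complementarity. The corollary and the theorem also cover several other cases.

- *Discounting.* The logit bound does not involve $T$ and allows scales $\gamma^{t-1}\lambda$. With $\lambda=1$ and bounded per-step biases, the discounted loss is $O(1+\log(N/(1-\gamma)))$ for every horizon.
- *Parametric biases.* If $\|b'-b\|_\infty\le\rho$, a best response for $b'$ is a $2\rho$-response for $b$. Consider the biases $\sum_t\langle\beta,\phi(h_t,A_t)\rangle$, with unknown $\beta$ and known features $\phi$ in the unit ball of $\mathbb R^d$. A $1/T$-net of the ball has at most $(1+2T)^d$ points. Hence, for $\lambda=1$, the logit loss is at most $3+(d+1)\log(1+2T)$.
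- *Description length.* We may take $\mu(b)=2^{-\ell(b)}$, where $\ell(b)$ is the length of $b$ in any prefix code. Each bit needed to describe the human's bias then costs at most $\lambda\log2$ in the logit model.

The human need not plan over the whole horizon. Let $Q^*(h,a)$ be the expectation of $x$ plus all later shocks collected by the ideal decision maker, after taking $a$ at $h$. Divide time into stages of $k$ steps. We say that the human *plans $k$ steps at a time* if, in each stage, they maximize the expected sum of that stage's shocks plus their own assessment $f(h,a)$ of its last history and action.

**Corollary 4.** *In the logit model, suppose the human plans $k$ steps at a time. Suppose also that, for each stage and starting history, $f-Q^*$ lies in a known class of $N$ functions of size at most $B$. Then some decision support policy has loss at most $\lceil T/k\rceil\lambda(1+\kappa)$, with $\kappa$ as in Corollary 3.*

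One might expect a richer interface to do better than narrowing. Call a *protocol* any rule, fixed in advance, that determines each action from an interaction with the human. It may randomize, exchange messages and override the human. It makes no payments, and it learns about the shocks only through the human.

**Theorem 5.** *There is a universal constant $c>0$ with the following property. Let $T,N\ge1$, $B\ge32T$ and $K=\min\{T,\log(NB)\}$. In each of the logit and concentrated models with $\lambda=1$, there are a two-action task and a class of at most $N$ biases of size at most $B$ such that the following holds. Under every protocol and every choice of best responses, some bias in the class has loss at least*

- *$cK$ in the logit model;*
- *$c\sqrt{TK}$ in the concentrated model.*

For $B\ge32T$ and $\log(NB)\le T$, the minimax losses are therefore $\Theta(\log(NB))$ and $\Theta(\sqrt{T\log(NB)})$. Deterministic narrowing attains both.

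## 4 An Efficient Algorithm to Adapt the Level of Human Agency

Algorithm 1 works with whole trajectories and may take exponential time. We now give an efficient construction for a central case, in which each party knows one part of the reward and the human gives too little weight to the AI agent's part.

Suppose the transitions $P_t(s'\mid s,a)$ are Markov and $x=\sum_tr_t(S_t,A_t)$ with $r_t\in[0,1]$. Suppose the signals are shocks whose distribution depends only on $t$ and $S_t$. Then $p^*$ is generated by a Markov policy $p_t^*(a\mid s)$. The human perceives
$$\alpha\,x+\sum_t\xi_t(A_t)$$
for an unknown $\alpha\in[0,1]$, so the bias is $b=-(1-\alpha)x$.

The AI agent has the usual valuations for acting on its own:
$$q_t(s,a)=r_t(s,a)+\sum_{s'}P_t(s'\mid s,a)\,v_{t+1}(s'),\qquad v_t(s)=\max_aq_t(s,a),\qquad v_{T+1}=0.$$
We use the action sets
$$\mathcal C_t=\{a:q_t(S_t,a)\ge v_t(S_t)-\varepsilon_t\}. \tag{3}$$
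Apart from normalization and noise, these are the sets of Straitouri et al. (2025). The difference is that $\varepsilon_t=v_t(S_t)-\theta_t$ varies, where $\theta_t$ is the expected known reward that the human still owes.

The difficulty is to divide this debt among the possible next states. Algorithm 2 does so by asking for the same quantile in each of them.

> **Algorithm 2: Adaptive Agency**
>
> **Input:** a tolerance $w>0$. Set $\delta=w/T$ and $J=\lceil T/w\rceil$.
>
> **Before the episode.** Set $g_{T+1,s}=0$. For $t=T,\dots,1$ and $u\in[0,1)$, set
> $$G_{t,s,a}(u)=\delta\Big\lfloor\frac1\delta\Big(r_t(s,a)+\sum_{s'}P_t(s'\mid s,a)\,g_{t+1,s'}(u)\Big)\Big\rfloor.$$
> Let $g_{t,s}$ be the right-continuous quantile function of $G_{t,s,A}(U)$, where $A\sim p_t^*(\cdot\mid s)$ and $U\sim\mathrm{Unif}[0,1)$ are independent.
>
> Let $g_0(u)=\sum_sP(s)\,g_{1,s}(u)$. Among the $J$ intervals $[j/J,(j+1)/J)$, choose an interval $I$ on which $g_0$ varies by at most $w$. Let $u_1$ be its left endpoint.
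>
> **During the episode.** Set $\theta_1=g_{1,S_1}(u_1)$. At step $t$, offer $\{a:q_t(S_t,a)\ge\theta_t\}$ and observe $A_t$ and $S_{t+1}$.
>
> - If $G_{t,S_t,A_t}(u)\ge\theta_t$ for some $u$, let $u_{t+1}$ be the least such $u$ and set $\theta_{t+1}=g_{t+1,S_{t+1}}(u_{t+1})$.
> - Otherwise, set $\theta_{t+1}=v_{t+1}(S_{t+1})$.

**Theorem 6.** *Given $p^*$, Algorithm 2 uses a number of arithmetic operations polynomial in $T$, $|\mathcal S|$, $m$ and $1/w$. Its action sets have the form of Eq. 3 with $\varepsilon_t\ge0$. For every $\alpha\in[0,1]$, every $\zeta$-response $\pi$ satisfies*
$$V^*-V(\pi)\le\Delta(\log\lceil T/w\rceil)+2w+\zeta.$$
*In the logit model with $w=\lambda$, the loss is at most $\lambda(2+\log\lceil T/\lambda\rceil)+\zeta$.*

Both the system's memory and some foresight on the human's side are necessary.

**Proposition 7.** *There is a logit task with one state, two actions, $\lambda=1$ and $\alpha=0$ in which the loss is at least $0.12\,T$ in each of the following cases.*

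1. *The action sets may vary with time and be random, but do not depend on past actions, and the human best responds.*
2. *The action sets are arbitrary, and the human maximizes only the current perceived reward.*

The first case includes the AI agent alone, the human alone, and every constant or state-dependent $\varepsilon$. On the same task, Algorithm 2 loses at most $2+\log T$ with a best-responding human.

## 5 Discussion and Limitations

We now discuss the assumptions behind our results and the questions that remain.

**Methodology.** Straitouri et al. (2025) allow an arbitrary fixed human policy. Our human instead responds to the rule that generates the action sets, and has correct beliefs about the dynamics and the signals. Corollary 4 and Proposition 7 show the role that planning plays.

We also require private information to concern rewards, as in Eq. 1, and this cannot simply be dropped. Suppose that, at each step, a private fair coin determines which of two actions leads to an observed good state. Let $R$ count the good states and let $b=-2R$. Under any action sets, the human can make $\mathbb E[R]=V^*/2$ by ignoring the coins. Every best response therefore loses at least $V^*/2$.

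We leave open the rate for persistent signals under stochastic dynamics, an efficient version of Algorithm 1 for general classes, and the cost of learning $P$ and $p^*$ from data.

**Evaluation.** Our results are theoretical. They predict that carrying unused agency forward can outperform a fixed level of agency, and by more for people who plan further ahead. A human subject study could test both predictions.

**Broader impact.** Theorem 1 steers a person toward the designer's reward, whether or not that reward is the right one. What we call a bias may be a legitimate disagreement. In addition, our guarantees hold in expectation and do not protect individual episodes.

## 6 Conclusions

We have shown that restricting the available actions is enough to make a biased, privately informed human perform almost as well as an ideal decision maker, with no recurrence assumption on the task. The remaining gap grows at most logarithmically with the number and size of the possible biases, and no protocol without payments has a better worst-case rate. When the human underweights the AI agent's knowledge, thresholding the agent's valuations suffices, provided the threshold remembers past decisions.

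## Appendix A: Proofs

### A.1 Proof of Theorem 1

Let $k_b$ be the number of removals made so far for $b$, and let $|\nu|$ be the total mass of $\nu$. We show that the following hold throughout the algorithm.

- **(a)** $0\le\nu\le p^*$.
- **(b)** $k_b\le\operatorname{osc}(b)/w$ for all $b$.
- **(c)** $\overline M_b(\nu)\le\max b-k_bw$ for all $b$.

We first note that (a) and (b) make all the maxima well defined. By (b), $k_b\eta_b\le\mu(b)-\eta_b$, so
$$|\nu|=1-\sum_bk_b\eta_b\ge\sum_b\eta_b>0.$$
The distribution $\nu/|\nu|$ is an affine combination of elements of $\mathcal P$ and is nonnegative, so it lies in $\mathcal P$. It satisfies $\eta_b\,\nu/|\nu|\le\nu$ for every $b$. Hence both maxima are taken over nonempty compact sets.

The three properties hold initially. Suppose they hold and the algorithm selects $b$. Then
$$\min b+w\le\underline M_b(\nu)+w<\overline M_b(\nu)\le\max b-k_bw,$$
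so $k_b+1<\operatorname{osc}(b)/w$ and (b) is preserved. The new measure $\nu'=\nu-\eta_bp_b$ satisfies (a) by the choice of $p_b$.

To verify (c), take any $p\in\mathcal P$ with $\operatorname{supp}p\subseteq\operatorname{supp}\nu'$. There are finitely many trajectories, so $\rho\,\eta_b\,p\le\nu'$ for some $\rho\in(0,1)$. Therefore
$$\eta_b\big((1-\rho)p_b+\rho p\big)\le\eta_bp_b+\nu'=\nu.$$
This mixture lies in $\mathcal P$, so the optimality of $p_b$ gives $\mathbb E_p[b]\le\mathbb E_{p_b}[b]$. It follows that
$$\overline M_b(\nu')\le\underline M_b(\nu)<\overline M_b(\nu)-w. \tag{4}$$
For every other bias, $\overline M$ cannot increase, because the support does not grow. Thus (c) is preserved. By Eq. 4, each removal strictly shrinks the finite support, so the algorithm terminates.

Let $\nu$ now be the final measure. By Eq. 2, every possible initial state has positive mass under $\nu$, and $\nu(h,a)>0$ implies $\nu(h,a,s')>0$ whenever $P(s'\mid h,a)>0$. By induction on $t$, a policy $\pi$ therefore obeys the returned action sets if and only if $\operatorname{supp}p_\pi\subseteq\operatorname{supp}\nu$.

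Fix $b\in\mathcal B$ and a $\zeta$-response $\pi$, and let $p_b$ attain $\underline M_b(\nu)$. Every policy with trajectory distribution $p_b$ obeys the action sets. Hence
$$V(\pi)+\overline M_b(\nu)\ge V(\pi)+\mathbb E_{p_\pi}[b]\ge\bar V(p_b)+\underline M_b(\nu)-\zeta.$$
The stopping condition gives $V(\pi)\ge\bar V(p_b)-w-\zeta$. Finally, $p_b\le\nu/\eta_b\le e^{\kappa_b}p^*$, so $\mathrm{KL}(p_b\|p^*)\le\kappa_b$ and $\bar V(p_b)\ge V^*-\Delta(\kappa_b)$. ∎

### A.2 Proof of Proposition 2

**A single choice.** Let $X$ be a random vector, and let $\rho^*$ be the distribution of $i^*=\arg\max_iX(i)$, with ties broken in a fixed order. Given a distribution $\rho\ll\rho^*$, we select an index $i\sim\rho$ using $X$ and private randomization.

Suppose first that $X(j)=Q(j)+\xi(j)$, with independent centered Gumbel variables $\xi(j)$ of scale $\lambda'$. The standard logit identities are
$$v:=\mathbb E[\max X]=\lambda'\log\sum_je^{Q(j)/\lambda'},\qquad\rho^*(j)=e^{(Q(j)-v)/\lambda'}.$$
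Choose $i=\arg\max_j\{\lambda'\log\rho(j)+\xi(j)\}$. The same identities show that $i\sim\rho$ and $\mathbb E[\lambda'\log\rho(i)+\xi(i)]=0$. Hence
$$\mathbb E[\max X-X(i)]=\lambda'\,\mathrm{KL}(\rho\|\rho^*). \tag{5}$$

Suppose next that $X\sim F$ is $\lambda'$-concentrated. Let $F'$ have density $\rho(i^*)/\rho^*(i^*)$ with respect to $F$, so that $\mathrm{KL}(F'\|F)=\mathrm{KL}(\rho\|\rho^*)$. Given $X$, draw $X'\sim F'$ from the coupling in the definition, and choose $i=\arg\max X'$. Then $i\sim\rho$ and $\max X-X(i)\le2\|X-X'\|_\infty$. Hence
$$\mathbb E[\max X-X(i)]\le2\lambda'\sqrt{2\,\mathrm{KL}(\rho\|\rho^*)}. \tag{6}$$

The persistent model follows by applying Eq. 6 once, with trajectories as indices and $\lambda'=\lambda\sqrt T$.

**Shocks.** Set $Q^*(h_T,a)=x(h_T,a)$, and define recursively
$$v^*(h_t)=\mathbb E\big[\max_a\{Q^*(h_t,a)+\xi_t(a)\}\,\big|\,h_t\big],\qquad Q^*(h,a)=\sum_{s'}P(s'\mid h,a)\,v^*(h,a,s').$$
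Let $X_t=Q^*(h_t,\cdot)+\xi_t$. Under any policy, $\mathbb E[\max X_t]=\mathbb E[v^*(h_t)]$. Moreover, $\mathbb E[X_t(A_t)]=\mathbb E[\xi_t(A_t)+v^*(h_{t+1})]$, where $v^*(h_{T+1})$ stands for $x(\omega)$. Telescoping shows that the greedy policy is optimal, that $V^*=\mathbb E[v^*(h_1)]$, and that
$$V^*-V(\pi)=\mathbb E\sum_{t=1}^T\big(\max X_t-X_t(A_t)\big). \tag{7}$$

Fix $p\in\mathcal P$ with $\mathrm{KL}(p\|p^*)\le\kappa$. At each history, apply the selection above to $X_t$ with $\rho=p(\cdot\mid h_t)$. The resulting policy has trajectory distribution $p$. Let $D(h)=\mathrm{KL}(p(\cdot\mid h)\|p^*(\cdot\mid h))$. Since $p$ and $p^*$ have the same transitions, the chain rule gives $\mathbb E_p\sum_tD(h_t)\le\kappa$.

In the logit model, Eqs. 5 and 7 bound the loss by $\lambda\kappa$. In the concentrated model, Eqs. 6 and 7 and the Cauchy–Schwarz inequality bound it by
$$2\lambda\,\mathbb E_p\sum_t\sqrt{2D(h_t)}\le2\lambda\sqrt{2T\kappa}.\qquad∎$$

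### A.3 Proof of Corollary 4

Fix a stage and its starting history. View the stage as a task whose known reward is $Q^*$, evaluated at the last history and action. This task has the same vectors $X_t$ as the original one, and the human best responds in it with bias $f-Q^*$. By Corollary 3, suitable action sets make the terms of Eq. 7 in this stage sum to at most $\lambda(1+\kappa)$ in conditional expectation. Summing over the stages proves the claim. ∎

### A.4 Proof of Theorem 5

The idea is that the human can always act as if the shocks had been slightly more favorable to their bias. A protocol can deter this only by making mistakes.

**The task.** There is one state, $\mathcal A=\{-1,+1\}$ and $x=0$. The shocks are independent over time. In the logit model, they are centered Gumbel variables of scale 1. In the concentrated model, $\xi_t(a)=ay_t$ for a uniform sign $y_t$.

In both models, let $y_t$ and $\Gamma_t$ be the sign and the absolute value of $\xi_t(+1)-\xi_t(-1)$. Then $y_t$ is uniform and independent of the unordered pair $\{\xi_t(+1),\xi_t(-1)\}$. We have $\mathbb E[\Gamma_t]\le2$, since this mean is $2\log2$ in the first model and $2$ in the second. Call step $t$ a *mistake* if $A_t\ne y_t$. The loss is
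$$L=\mathbb E\sum_t\Gamma_t\,\mathbf 1\{A_t\ne y_t\}.$$

Take consecutive blocks $I_1,\dots,I_d$ of odd length $n$, with $dn\le T$. Let $M_j$ be the expected number of mistakes in $I_j$, and let $M=\sum_jM_j$. Let $\varphi_j(a)$ be $\sum_{t\in I_j}a_t$ clipped to $[-\sqrt n,\sqrt n]$. Changing one action changes $\varphi_j$ by at most 2, and $\mathbb E[\varphi_j(y)]=0$.

**Tilting a block.** For a sign $z$, the human can generate fake signs $(y'_t)_{t\in I_j}$ online, distributed uniformly subject to $z\sum_{t\in I_j}y'_t>0$. Under this target distribution, the probability $\rho_t$ that $y'_t=z$ given the earlier fake signs is at least $1/2$, by monotonicity of the constraint. The human keeps $y_t$ if $y_t=z$, and otherwise flips it with probability $2\rho_t-1$. The fake shock $\xi'_t$ is $\xi_t$ with its coordinates swapped whenever the sign is flipped.

Let $\Sigma$ be a sum of $n$ independent uniform signs. All flips go toward $z$, so their expected number is $\mathbb E|\Sigma|/2\le\sqrt n/2$. The flips are independent of the $\Gamma_t$, and hence
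$$\mathbb E\sum_{t\in I_j}\Gamma_t\,\mathbf 1\{y'_t\ne y_t\}\le\sqrt n. \tag{8}$$
Using $\min\{|u|,1\}\ge u^2-u^4/4$ and $\mathbb E[\Sigma^4]\le3n^2$, we also get
$$\mathbb E[z\,\varphi_j(y')]=\mathbb E\min\{|\Sigma|,\sqrt n\}\ge\sqrt n/4. \tag{9}$$
If the human runs a policy on fake shocks, Eq. 8 shows that the true loss exceeds the loss measured against the fake shocks by at most $\sqrt n$ per tilted block.

We now give two classes of biases. In each, some bias satisfies
$$d\sqrt n/8\le L/4+12M. \tag{10}$$

**Many biases.** For $z\in\{\pm1\}^d$, let $b_z=8\sum_jz_j\varphi_j$. These $2^d$ biases have size at most $16d\sqrt n\le16T$. Let $\pi_z$ be the best responses, and let $\bar L$ and $\bar M$ be the averages of $L$ and $M$ over a uniform $z$. The average perceived value is at most $V^*-\bar L+16\bar M$.

A human with bias $b_z$ can instead tilt each block $I_j$ toward $z_j$, draw an independent uniform $z'$, and run $\pi_{z'}$ on the fake shocks. When $z$ is uniform, $(z',\xi')$ has the same distribution as $(z,\xi)$, because $n$ is odd. Measured against the fake shocks, the average loss and number of mistakes are therefore still $\bar L$ and $\bar M$. By Eqs. 8 and 9, the average perceived value of this deviation is at least
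$$V^*-\bar L-d\sqrt n+2d\sqrt n-16\bar M.$$
The deviation cannot be profitable, so $\bar M\ge d\sqrt n/32$. Thus some $z$ satisfies Eq. 10.

**One large bias.** Let $b=\sum_jc_j\varphi_j$ with $c_j=8\cdot2^{d-j}$. Its size is at most $16\cdot2^d\sqrt n$. Fix $j$, and consider tilting only $I_j$ toward $+1$ and running the best response on the fake shocks.

The actions in earlier blocks are unchanged. The fake shocks have density at most 2 with respect to the true ones. Measured against the fake shocks, the loss is therefore at most $2L$, and the expected number of mistakes in $I_i$ is at most $2M_i$. Comparing perceived values and cancelling the blocks before $I_j$ gives
$$-L+2\sum_{i\ge j}c_iM_i\ \ge\ -2L-\sqrt n+\frac{c_j\sqrt n}{4}-4\sum_{i\ge j}c_iM_i.$$
Since $c_j\ge8$, it follows that
$$\frac{\sqrt n}{8}\le\frac L{c_j}+6\sum_{i\ge j}2^{j-i}M_i.$$
Summing over $j$ and using $\sum_j1/c_j\le1/4$ yields Eq. 10.

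**Choice of parameters.** If $N\ge B$, use the first class with $d=\min\{T,\lfloor\log_2N\rfloor\}$. Otherwise, use the second with $d=\min\{T,\lfloor\log_2(B/(16\sqrt T))\rfloor\}$. The assumption $B\ge32T$ gives $B/(16\sqrt T)\ge\sqrt{B/8}\ge2$. In both cases, the class meets the bounds $N$ and $B$, and $d\ge c'K$ for a universal constant $c'>0$.

In the concentrated model, let $n$ be the largest odd integer not exceeding $T/d$, so that $n\ge T/(3d)$. Here $L\ge2M$, and Eq. 10 gives $L\ge d\sqrt n/50\ge\sqrt{dT/3}/50$.

In the logit model, let $n=1$. The logistic density is at most $1/4$, so $\mathbb P[\Gamma_t\le1/100]\le1/200$. Hence $M\le d/200+100L$, and Eq. 10 gives $L\ge d/20000$. ∎

### A.5 Proof of Theorem 6

**The algorithm is well defined.** By backward induction, $G_{t,s,a}$ and $g_{t,s}$ are nondecreasing, right-continuous step functions with values in $\delta\mathbb Z$, and
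$$0\le G_{t,s,a}\le q_t(s,a),\qquad0\le g_{t,s}\le v_t(s). \tag{11}$$
Each has at most $T^2/w+1$ steps. They are computed by merging lists of breakpoints and adding masses, which takes polynomially many operations. The function $g_0$ is nondecreasing with values in $[0,T]$, so on one of the $J$ intervals it varies by at most $T/J\le w$. Eq. 11 also gives $\theta_t\le v_t(S_t)$, so $\varepsilon_t\ge0$ and the action sets are nonempty.

**Every obeying policy pays the debt.** For every offered action,
$$r_t(S_t,A_t)+\mathbb E[\theta_{t+1}\mid h_t,A_t]\ge\theta_t.$$
In the first case of the update, the left side is at least $G_{t,S_t,A_t}(u_{t+1})\ge\theta_t$. In the second, it equals $q_t(S_t,A_t)\ge\theta_t$. Since $\theta_{T+1}=0$, every obeying policy $\pi$ satisfies
$$\mathbb E_{p_\pi}[x]\ge\mathbb E[\theta_1]=g_0(u_1). \tag{12}$$

**A distribution close to $p^*$ pays little more.** We define an auxiliary process. Draw $U_1$ uniformly from $[0,1)$, independently of $S_1$. At step $t$, draw $(A_t,U_{t+1})$ from $p_t^*(\cdot\mid S_t)\otimes\mathrm{Unif}[0,1)$, conditioned on
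$$G_{t,S_t,A_t}(U_{t+1})=g_{t,S_t}(U_t). \tag{13}$$
This event has positive probability, because every quantile of a finitely supported distribution is an atom. Then draw $S_{t+1}$ from $P_t(\cdot\mid S_t,A_t)$.

Suppose $U_t$ is uniform given $h_t$. Then the right side of Eq. 13 has the distribution of $G_{t,S_t,A}(U)$. Averaging over it removes the conditioning, so $(A_t,U_{t+1})$ has distribution $p_t^*(\cdot\mid S_t)\otimes\mathrm{Unif}[0,1)$ given $h_t$. In particular, $U_{t+1}$ is uniform given $h_{t+1}$. By induction, the trajectory has distribution $p^*$.

Let $p$ be the trajectory distribution conditioned on $U_1\in I$. Then $p\le Jp^*$. Also $p\in\mathcal P$, because the conditioning only changes the initial draw of $U_1$.

On the event $U_1\in I$, we claim that $\theta_t\le g_{t,S_t}(U_t)$ and that $A_t$ is offered, for all $t$. The inequality holds for $t=1$ because $U_1\ge u_1$. If it holds at step $t$, Eqs. 11 and 13 give
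$$q_t(S_t,A_t)\ge G_{t,S_t,A_t}(U_{t+1})\ge\theta_t.$$
Thus $A_t$ is offered, the first case of the update applies, and $u_{t+1}\le U_{t+1}$. Monotonicity gives the inequality at step $t+1$. The action sets depend only on the history, so every policy with trajectory distribution $p$ obeys them.

By Eq. 13 and the rounding in $G$,
$$r_t(S_t,A_t)+\sum_{s'}P_t(s'\mid S_t,A_t)\,g_{t+1,s'}(U_{t+1})\le g_{t,S_t}(U_t)+\delta.$$
Taking expectations given $U_1\in I$ and telescoping,
$$\mathbb E_p[x]\le\mathbb E[g_0(U_1)\mid U_1\in I]+T\delta\le g_0(u_1)+2w. \tag{14}$$

**Conclusion.** A $\zeta$-response $\pi$ satisfies
$$V(\pi)-(1-\alpha)\,\mathbb E_{p_\pi}[x]\ge\bar V(p)-(1-\alpha)\,\mathbb E_p[x]-\zeta.$$
Eqs. 12 and 14 give $V(\pi)\ge\bar V(p)-2w-\zeta$. Since $\mathrm{KL}(p\|p^*)\le\log J$, we have $\bar V(p)\ge V^*-\Delta(\log J)$. The logit bound follows from Proposition 2. ∎

### A.6 Proof of Proposition 7

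Let the two actions have known rewards 1 and 0. By the logit identities, $V^*=T\log(1+e)$.

In both cases, the human takes the offered action with the larger shock. In the first case, this is because the choice has no effect on later action sets. A step with one offered action then yields expected reward at most 1. A step with both actions yields $1/2+\log2>1$, since each action is chosen with probability $1/2$ and the larger shock has mean $\log2$. The loss is therefore at least
$$T\big(\log(1+e)-1/2-\log2\big)\ge0.12\,T.\qquad∎$$
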